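# An Arc-Length Analysis of Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics behind momentum methods can be run at any speed, so their convergence rates admit no lower bound. The length of a trajectory does not depend on its speed. We ask how far a method that sees the objective only along its own path must travel to reach accuracy $\epsilon$. We show that, for every compact convex domain and every norm, the answer equals the cost of chasing $\log(1/\epsilon)$ nested convex sets, up to universal constants. In two cases we find the answer exactly. In high-dimensional Euclidean space, with a minimizer within distance $R$, the best relative error after length $T\ge R/2$ is $\frac{\sqrt e}{2}e^{-2T^2/R^2}$, and gradient flow attains it. Over all norms and all domains of diameter $D$, it is $e^{-T/D}$, the rate of the Frank–Wolfe dynamics. The Bregman Lagrangian yields trajectories whose length has optimal order when the ideal scaling condition holds with a margin, and quadratically longer ones when it holds with equality. In $\ell_p$ spaces with $2\le p<\infty$, a discretization is simultaneously optimal in length and in gradient evaluations.

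## 1 Introduction

Differential equations have become a standard tool for designing optimization algorithms. Su, Boyd and Candès [16] found the continuous-time limit of Nesterov's method, and Wibisono, Wilson and Jordan [19] derived a family of such limits from the Bregman Lagrangian. Wilson, Recht and Jordan [20] added a second Lagrangian and a dynamical model of the Frank–Wolfe algorithm. For all three families they gave Lyapunov functions certifying the same rate $O(e^{-\beta_t})$, where $\beta_t$ is an increasing function chosen by the user.

Since $\beta_t$ is arbitrary, this rate cannot tell us which dynamics are better, or whether any of them is optimal. The Lagrangian families are closed under time dilation, which changes the rate and leaves the curve in place. One remedy is to normalize time using the spectrum of the linearized vector field, as do Muehlebach and Jordan [11] and Ushiyama, Sato and Matsuo [18]. This requires a smooth differential equation and a smooth objective.

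Arc length is a cost that requires neither, and it applies equally to flows and to iterative algorithms. It has been studied for particular methods. Manselli and Pucci [9] bounded the length of steepest descent curves in terms of the dimension. Gupta, Balakrishnan and Ramdas [7] gave upper and lower bounds for gradient descent and gradient flow on several function classes. Ryu [14] showed that the critical Nesterov flow can have infinite length in the plane. To our knowledge, the corresponding complexity question has not been posed: what is the least length with which *any* method can guarantee a given accuracy?

In this paper we answer that question in every geometry. Our main result, Theorem 8, identifies the least length with the value of the nested convex body chasing game [3, 4]. The closest earlier result is due to Martínez-Rubio and Guzmán [10], who use a chaser to bound the number of oracle calls. Their reduction makes one request per oracle call and restarts the chaser in each phase. Ours makes only $O(\log(1/\epsilon))$ requests in total, and it has a converse. Before proving it, we show that gradient flow and the Frank–Wolfe dynamics are exactly minimax optimal in their respective settings, even among randomized methods that see all derivatives. We also determine how much length momentum costs.

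## 2 A Geometric View of Optimization Dynamics

**Problem setting.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and fix $x_0\in\mathcal X$. Objectives $f:\mathbb R^d\to\mathbb R$ are convex and continuously differentiable. We write $x^*$ for a minimizer over $\mathcal X$ and $f^*=f(x^*)$. The class $\mathcal F_R$ consists of the objectives with
$$f(x_0)-f^*\le1,\qquad \|x_0-x^*\|\le R\ \text{ for some minimizer }x^*.$$
When $\mathcal X$ is compact we take $R=\max_{x\in\mathcal X}\|x-x_0\|$, and assume that $R>0$. Logarithms are natural.

### 2.1 Local methods

**Definition.** A *local method* on a class $\mathcal F$ assigns to each $f\in\mathcal F$ a $1$-Lipschitz curve $X^f:[0,\infty)\to\mathcal X$ with $X_0^f=x_0$, subject to one rule. If $f,\tilde f\in\mathcal F$ agree on a neighborhood of $X^f([0,t])$, then $X^{\tilde f}=X^f$ on $[0,t]$. A *randomized* local method is a local method drawn at random, independently of $f$.

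A well-posed differential equation driven by derivatives of $f$ at $X_t$ gives a local method when it is parameterized by arc length. So does an iterative algorithm with an oracle of any order, when its successive query points are joined by segments.

A method *reaches accuracy $\epsilon$ within length $T$* on $f$ if $\min_{t\le T}f(X^f_t)-f^*\le\epsilon$. For $0<\epsilon<1$, the *length complexity* is
$$\Lambda(\epsilon)=\inf\{T:\ \text{some local method reaches accuracy $\epsilon$ within length $T$ on every } f\in\mathcal F_R\}.$$
Given a family of domains indexed by dimension, we call $T$ *insufficient* for accuracy $\epsilon$ if the following holds. For every $\delta>0$ there is a dimension in which each randomized local method, on some $f\in\mathcal F_R$, reaches accuracy $\epsilon$ within length $T$ with probability at most $\delta$.

As in classical oracle complexity [8, 13], our hard objectives are smoothed maxima of affine functions.

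**Lemma 1.** *Let $g_j$ be affine functions, let $\eta_j>0$, and let $\omega_j$ be independent and uniform on $[0,1]$. Define*
$$f_k(x)=\mathbb E\max\Big\{0,\ \max_{j\le k}\big(g_j(x)-\eta_j\omega_j\big)\Big\}.\tag{1}$$
*Then $f_k$ is convex with Lipschitz gradient, and*
$$\max\{0,\max_{j\le k}(g_j-\eta_j)\}\le f_k\le\max\{0,\max_{j\le k}g_j\}.$$
*If $g_k(x)<\max_{j<k}(g_j(x)-\eta_j)$, then $f_k=f_{k-1}$ near $x$.*

*Proof.* We have $f_k(x)=F((g_j(x))_j)$, where $F$ is the convolution of a Lipschitz convex function with the uniform density on a box. Translation of this density is Lipschitz in $L^1$, so $\nabla F$ is Lipschitz. The other claims hold inside the expectation, uniformly in $\omega$. ∎

### 2.2 Gradient flow

Define the decreasing, continuously differentiable function
$$\Psi(u)=\begin{cases}1-u,&0\le u\le\frac12,\\[2pt] \frac12e^{1/2-2u^2},&u\ge\frac12.\end{cases}$$

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm.*

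*(a) Gradient flow, parameterized by arc length, satisfies $f(X_T)-f^*\le\Psi(T/R)$ for all $f\in\mathcal F_R$ and $T\ge0$.*

*(b) If $\epsilon<\Psi(T/R)$, then $T$ is insufficient for accuracy $\epsilon$.*

*In particular, for $\epsilon\le1/2$,*
$$\sup_d\Lambda(\epsilon)=\frac R2\sqrt{1+2\log\frac1{2\epsilon}}.$$

Gradient flow does not use $T$, $R$ or $\epsilon$, so it is optimal for all of them at once. Part (b) is proved in Appendix A.2. Part (a) follows from a Lyapunov function.

*Proof of (a).* Gradient flow is well posed because $\nabla f$ is continuous and monotone. At unit speed it solves $\dot X_t=-\nabla f(X_t)/\|\nabla f(X_t)\|$ until it reaches a minimizer, where it stays. Assume that $X_T$ is not a minimizer. For $t\le T$, put
$$\Delta_t=f(X_t)-f^*,\qquad r_t=\|X_t-x^*\|,\qquad u_t=\frac{T-t}{r_t},\qquad \mathcal E_t=\Delta_t\Psi(u_t).$$
Let $c_t=-\dot r_t\le1$. By convexity,
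$$0<\Delta_t\le\langle\nabla f(X_t),X_t-x^*\rangle=c_tr_t\|\nabla f(X_t)\|=-c_tr_t\dot\Delta_t.$$
In particular $c_t>0$. Also $\dot u_t=-(1-u_tc_t)/r_t$. The function $\psi=-\Psi'/\Psi$ satisfies
$$\frac1{\psi(u)}=\max_{0<c\le1}c(1-uc),$$
since both sides equal $1-u$ for $u\le1/2$ and $1/(4u)$ otherwise. Hence
$$\frac d{dt}\log\mathcal E_t\le\frac{\psi(u_t)\,c_t(1-u_tc_t)-1}{c_tr_t}\le0.$$
It follows that $\Delta_T=\mathcal E_T\le\mathcal E_0\le\Psi(T/R)$. ∎

### 2.3 Frank–Wolfe dynamics

The Frank–Wolfe dynamics of [20, §3.3] are
$$\dot X_t=\dot\beta_t(Z_t-X_t),\qquad Z_t\in\arg\min_{z\in\mathcal X}\langle\nabla f(X_t),z\rangle.$$
If $\mathcal X$ has diameter $D$, the choice $\beta_t=t/D$ keeps the speed at most one, and the rate $e^{-\beta_t}$ becomes $e^{-t/D}$. In the worst geometry, this rate cannot be improved at all.

**Theorem 3.** *(a) For every norm and every compact convex $\mathcal X$ of diameter $D$, we have $\Lambda(\epsilon)\le D\log(1/\epsilon)$.*

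*(b) Let $\mathcal X$ be the probability simplex with the $\ell_1$ norm, so that $D=2$, and let $x_0$ be its barycenter. Then every $T<D\log(1/\epsilon)$ is insufficient for accuracy $\epsilon$.*

*Proof of (a).* To avoid questions of existence and uniqueness, we keep $Z_t$ piecewise constant. Fix $\delta>0$. At the current point $y$, select $z\in\arg\min_{\mathcal X}\langle\nabla f(y),\cdot\rangle$ by a fixed rule. Follow $\dot X_t=(z-X_t)/D$ until $\|\nabla f(X_t)-\nabla f(y)\|_*=\delta$, and repeat. By uniform continuity of $\nabla f$ on $\mathcal X$, the switching times do not accumulate, so this defines a local method.

At all times $\langle\nabla f(X_t),z-x^*\rangle\le\delta D$. By convexity, $\frac d{dt}f(X_t)\le-(f(X_t)-f^*)/D+\delta$, and therefore $f(X_t)-f^*\le e^{-t/D}+\delta D$. Let $\delta\to0$. ∎

Part (b) is proved in Appendix A.3. The $\ell_p$ norms lie between the two cases above. We say that $f$ is *$(L,\nu)$-smooth*, for $\nu\in[0,1]$, if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu$ for all $x,y$.

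**Proposition 4.** *Let $2\le p<\infty$ and let $N\ge1$ be an integer. Use the $\ell_p$ norm, and let $\mathcal X$ be $\mathbb R^d$ or the ball of radius $R$ about $x_0$. Then every $T<\frac R4N^{1-1/p}$ is insufficient for accuracy $2^{-N}$. This remains true on the subclass of $(L,\nu)$-smooth objectives with $LR^{1+\nu}=128N^3$, for any $\nu\in[0,1]$.*

The proof is in Appendix A.2.

### 2.4 The Bregman Lagrangian

Let $h:\mathbb R^d\to\mathbb R$ be continuously differentiable, and suppose that for some $p\ge2$ and $\sigma>0$,
$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\frac\sigma p\|x-y\|^p.\tag{2}$$
In $\ell_p$, the function $h(x)=\frac1p\|x-x_0\|_p^p$ satisfies (2) with $\sigma=2^{2-p}$. On $\mathcal X=\mathbb R^d$, the Euler–Lagrange equation of the Bregman Lagrangian [19] is
$$Z_t=X_t+e^{-\alpha_t}\dot X_t,\qquad\frac d{dt}\nabla h(Z_t)=-e^{\alpha_t+\beta_t}\nabla f(X_t).\tag{3}$$
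In this subsection $t$ is no longer arc length. We assume that $\beta_t\to\infty$ and that $\dot\beta_t=\theta e^{\alpha_t}$ for a constant $\theta>0$. The ideal scaling condition is then $\theta\le1$.

The Lyapunov function of [20] involves a comparison point $x$. To control length, we mix the comparison points $x^*$ and $X_t$:
$$\mathcal E_t=e^{\beta_t}(f(X_t)-f^*)+\theta D_h(x^*,Z_t)+(1-\theta)D_h(X_t,Z_t).\tag{4}$$

**Proposition 5.** *If $\theta<1$, every solution of (3) satisfies $f(X_t)-f^*\le e^{-\beta_t}\mathcal E_0$ and*
$$\int_0^t\|\dot X_s\|\,ds\le\Big(\frac{\beta_t-\beta_0}\theta\Big)^{1-1/p}\Big(\frac{p\,\mathcal E_0}{2\sigma(1-\theta)}\Big)^{1/p}.$$

*Proof.* For fixed $x$, we have $D_h(x,Z_t)=h(x)+h^*(\nabla h(Z_t))-\langle\nabla h(Z_t),x\rangle$. Its time derivative is $e^{\alpha_t+\beta_t}\langle\nabla f(X_t),x-Z_t\rangle$. Using $\dot X_t=e^{\alpha_t}(Z_t-X_t)$, we obtain
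$$\begin{aligned}\dot{\mathcal E}_t&=\theta e^{\alpha_t+\beta_t}\big(f(X_t)-f^*+\langle\nabla f(X_t),x^*-X_t\rangle\big)-(1-\theta)e^{\alpha_t}\big(D_h(X_t,Z_t)+D_h(Z_t,X_t)\big)\\&\le-\frac{2\sigma(1-\theta)}pe^{\alpha_t}\|Z_t-X_t\|^p.\end{aligned}$$
Integrate, use $\mathcal E_t\ge0$, and apply Hölder's inequality to $\int_0^te^{\alpha_s}\|Z_s-X_s\|\,ds$. ∎

In $\ell_p$, starting at rest with $e^{\beta_0}=R^p$ gives $\mathcal E_0\le2R^p$. Accuracy $\epsilon$ is then reached within length $O_\theta(R\log^{1-1/p}(2/\epsilon))$, which matches Proposition 4. In the Euclidean case, take instead $e^{\beta_0}=\xi\theta R^2/2$ with $\xi>0$. As $\epsilon\to0$, the ratio of the resulting length bound to the exact optimum tends to $\sqrt{(1+\xi)/(1-\theta)}$.

The equation $\ddot X+\frac rt\dot X+\nabla f(X)=0$ corresponds to $\theta=2/(r-1)$. For this equation, the dissipation estimate in the proof is the known bound $\int t\|\dot X_t\|^2dt<\infty$ for $r>3$ [1].

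The discretizations in [20] are based on the equality case $\theta=1$. There the conclusion fails.

**Proposition 6.** *Use the Euclidean norm, and let $h=\frac12\|\cdot\|^2$, $\theta=1$ and $\beta_0=0$. For every integer $N\ge1$ there is an $f\in\mathcal F_1$ on $\mathbb R^{N+1}$, with Lipschitz gradient, on which the solution of (3) started at rest travels more than $N/4$ before reaching accuracy $2^{-N-4}$.*

The proof is in Appendix B. The order is sharp: when $\theta=1$, the function (4) is still nonincreasing, so $Z_t$ and its running average $X_t$ stay bounded, and the length is $O(\beta_t)$. Equality in the ideal scaling condition thus raises the worst-case length from $\Theta(\sqrt{\log(1/\epsilon)})$ to $\Theta(\log(1/\epsilon))$.

## 3 Discretization Analysis

We now show that a short path need not cost additional gradient evaluations. We use the accelerated scheme of Auslender and Teboulle [2] and Tseng [17], with $y_0=z_0=x_0$:
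$$\begin{aligned}x_{k+1}&=\tau_kz_k+(1-\tau_k)y_k,\\ z_{k+1}&=\arg\min_{z\in\mathcal X}\big\{\alpha_k\langle\nabla f(x_{k+1}),z\rangle+D_h(z,z_k)\big\},\\ y_{k+1}&=\tau_kz_{k+1}+(1-\tau_k)y_k.\end{aligned}\tag{5}$$
For a parameter $a>0$, set
$$\tau_k=\frac4{k+4},\qquad\alpha_k=\frac a{\tau_k},\qquad A_k=\frac{a(k+3)^2}{16}.$$
Then $\alpha_k=\tau_kA_{k+1}$ and $A_{k+1}-A_k\le\alpha_k/2$, which is the discrete form of $\theta=1/2$. Chambolle and Dossal [5] used the same kind of margin to bound weighted sums of squared steps in the smooth Euclidean case.

**Theorem 7.** *Assume (2), let $f$ be $(L,\nu)$-smooth, and suppose that $D_h(x^*,x_0)\le\frac\sigma p\bar R^p$. Given $N\ge1$, put $\rho=\bar RN^{-1/p}$ and $a=\frac\sigma{2pL}\rho^{p-1-\nu}N^{\nu-1}$. Then algorithm (5) satisfies*
$$f(y_N)-f^*\le\frac{48L\bar R^{1+\nu}}{N^{\nu+(1+\nu)/p}},$$
*and the polygon $x_0,x_1,y_1,x_2,y_2,\dots,x_N,y_N$ has length at most $12\bar R\log^{1-1/p}(N+1)$.*

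*Proof.* Normalize $f^*=0$. Let $\hat f\le f$ be the linearization of $f$ at $x_{k+1}$, and put $r_k=\|z_{k+1}-z_k\|$. Since $y_{k+1}-x_{k+1}=\tau_k(z_{k+1}-z_k)$, smoothness gives
$$f(y_{k+1})\le(1-\tau_k)f(y_k)+\tau_k\hat f(z_{k+1})+L(\tau_kr_k)^{1+\nu}.$$
Optimality of $z_{k+1}$ gives, for every $x\in\mathcal X$,
$$\alpha_k\hat f(z_{k+1})+D_h(z_{k+1},z_k)+D_h(x,z_{k+1})\le\alpha_kf(x)+D_h(x,z_k).$$
For $k<N$ we have $1/\tau_k\le N$ and $A_{k+1}=a/\tau_k^2$. Since $1+\nu\le p$,
$$LA_{k+1}(\tau_kr_k)^{1+\nu}\le\frac\sigma{2p}\rho^{p-1-\nu}r_k^{1+\nu}\le\frac\sigma{2p}(\rho^p+r_k^p).$$
Combining these three inequalities with (2) yields
$$A_{k+1}f(y_{k+1})+D_h(x,z_{k+1})\le(A_{k+1}-\alpha_k)f(y_k)+\alpha_kf(x)+D_h(x,z_k)+\frac\sigma{2p}(\rho^p-r_k^p).\tag{6}$$

The discrete counterpart of (4) is
$$E_k=A_kf(y_k)+\tfrac12D_h(x^*,z_k)+\tfrac12D_h(y_k,z_k).$$
Average (6) over $x=x^*$ and $x=y_k$. Convexity of $D_h(\cdot,z_{k+1})$ gives $D_h(y_{k+1},z_{k+1})\le(1-\tau_k)D_h(y_k,z_{k+1})$. Hence, for $1\le k<N$,
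$$E_{k+1}-E_k\le\frac\sigma{2p}\big(\rho^p-r_k^p-\tau_k\|z_{k+1}-y_k\|^p\big).$$
For $k=0$ we have $A_1=\alpha_0$ and $y_1=z_1$, so (6) with $x=x^*$ gives $E_1\le\frac\sigma{2p}(2\bar R^p+\rho^p-r_0^p)$. Summing,
$$\frac{2p}\sigma E_N+\sum_{k=0}^{N-1}r_k^p+\sum_{k=1}^{N-1}\tau_k\|z_{k+1}-y_k\|^p\le3\bar R^p.\tag{7}$$
The error bound follows from $A_N\ge aN^2/16$.

The path $y_k,x_{k+1},y_{k+1}$ has length $\tau_k\|z_k-y_k\|+\tau_kr_k$. This equals $r_0$ for $k=0$, and it is at most $\tau_k\|z_{k+1}-y_k\|+2\tau_kr_k$ for $k\ge1$. By (7) and Hölder's inequality, the total length is at most $3(\sum_{k<N}\tau_k)^{1-1/p}3^{1/p}\bar R$. Finally, $\sum_{k<N}\tau_k\le4\log(N+1)$. ∎

For $\nu=0$, the proof also applies to subgradients. On an $\ell_p$ ball of radius $R$, with $2\le p<\infty$, we may take $\bar R=2R$. For $d\ge N$, no deterministic method with $N$ calls to a local oracle has worst-case error below $c_pLR^{1+\nu}N^{-\nu-(1+\nu)/p}$ [8, 13], and methods attaining this rate go back to [12]. By rescaling Proposition 4, reaching error $\epsilon$ on the same class requires length $\Omega(R\log^{1-1/p}(LR^{1+\nu}/\epsilon))$ in high dimension as $\epsilon\to0$. Algorithm (5) meets both lower bounds.

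## 4 Equivalence to Nested Convex Body Chasing

In this section $\mathcal X$ is an arbitrary compact convex set and the norm is arbitrary.

### 4.1 The chasing game

A player starts at $z_0=x_0$. An adversary reveals nonempty closed convex sets $\mathcal X\supseteq K_1\supseteq\dots\supseteq K_N$, one at a time. After seeing $K_k$, the player chooses $z_k\in K_k$. The value of the game is
$$C_N=\inf_{\text{strategies}}\ \sup_{K_1,\dots,K_N}\ \sum_{k=1}^N\|z_k-z_{k-1}\|.$$
Requesting a single farthest point shows that $C_N\ge R$.

A chaser is told each set in full, whereas a local method learns about the sublevel sets of $f$ only by moving. Nevertheless the two problems have the same cost.

**Theorem 8.** *For every norm, every compact convex $\mathcal X$, every $x_0\in\mathcal X$ and every integer $N\ge1$,*
$$\tfrac18C_N\le\Lambda(8^{-N})\le500\,C_N.$$
*The upper bound is achieved by a method that uses only gradients along its path.*

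### 4.2 Proof of the equivalence

**From chasers to methods.** As in momentum methods, we couple a sequence $y_k$ to an auxiliary sequence $z_k$. Here a chaser supplies $z_k$ in place of a mirror step. Fix $0<\delta\le R$ and a strategy with cost at most $C_N+\delta$. Put $y_0=x_0$, $K_0=\mathcal X$ and $A_k=4R\cdot8^k$. Stage $k$ starts at $y_{k-1}$ and decreases the Lyapunov function
$$E_k(x)=A_kf(x)+\|x-z_{k-1}\|.$$
At the current point $y$, form the convex function
$$m_y(x)=A_k\langle\nabla f(y),x-y\rangle+\|x-z_{k-1}\|-\|y-z_{k-1}\|+\tfrac12\|x-y\|,$$
and select a minimizer $w\in\mathcal X$ by a fixed rule. There are two cases.

1. If $m_y(w)<-\delta$, walk straight toward $w$. Stop at $w$, or earlier at the first point $x$ with $A_k\|\nabla f(x)-\nabla f(y)\|_*=\frac14$. Repeat from the new point.
2. If $m_y(w)\ge-\delta$, end the stage with $y_k=y$. Give the chaser the request
$$K_k=\{x\in K_{k-1}:\langle\nabla f(y_k),x-y_k\rangle\le0\},$$
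and let $z_k$ be its answer.

Each request contains $x^*$, so it is nonempty. The method itself does not travel to $z_k$. After stage $N$ it stays at $y_N$.

Consider a walk from $y$ to $x$. Since $m_y$ is convex and $m_y(y)=0$, we have $m_y(x)\le0$. The stopping rule gives
$$E_k(x)-E_k(y)\le m_y(x)-\tfrac14\|x-y\|\le-\tfrac14\|x-y\|.\tag{8}$$
A walk that reaches $w$ decreases $E_k$ by at least $\delta$. All other walks have length bounded below, by uniform continuity of $\nabla f$. Each stage therefore ends after finitely many walks, and we have defined a local method.

We use the terminal condition $m_{y_k}\ge-\delta$ in two ways. First, convexity and the triangle inequality give
$$A_k(f(y_k)-f(x))\le\tfrac32\|x-y_k\|+\delta\qquad(x\in\mathcal X).\tag{9}$$
With $k=N$ and $x=x^*$, this shows that $f(y_N)-f^*\le4R/A_N=8^{-N}$.

Second, put $d_k=\|z_k-z_{k-1}\|$ and $d_0=0$. Since $z_k\in K_k$,
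$$-\delta\le m_{y_k}(z_k)\le\tfrac32d_k-\tfrac12\|y_k-z_{k-1}\|.$$
Thus $\|y_k-z_{k-1}\|\le3d_k+2\delta$. The displacement $s_k=\|y_k-y_{k-1}\|$ consequently satisfies
$$s_k\le3d_k+4d_{k-1}+4\delta.\tag{10}$$

By (8), stage $k$ has length at most $4(E_k(y_{k-1})-E_k(y_k))$. For $k=1$ this is at most $4A_1+4s_1=128R+4s_1$. For $k\ge2$, apply (9) at index $k-1$ with $x=y_k$. The length of the stage is at most
$$4\big(8(\tfrac32s_k+\delta)+s_k\big)=52s_k+32\delta.$$
By (10), the total length is at most
$$128R+364\sum_kd_k+240N\delta\le492\,C_N+(364+240N)\delta.$$
This is less than $500\,C_N$ when $\delta$ is small.

**From methods to chasers.** Suppose a local method reaches accuracy $8^{-N}$ within length $T$ on all of $\mathcal F_R$. We build a chaser that simulates the method. Each request adds an affine piece to the objective, scaled so that it would not have been visible along the path already traveled.

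The chaser stays at $x_0$ while the requests contain $x_0$. Discarding those requests, we may assume that $x_0\notin K_1$. Put $t_0=0$ and $y_0=x_0$. Round $k$ will define a time $t_k>t_{k-1}$ and a point $y_k$, and we write $\ell_k=t_k-t_{k-1}$.

On receiving $K_k$, the chaser plays a point $z_k\in K_k$ nearest to $y_{k-1}$. Let $e_k=\|z_k-y_{k-1}\|$. Let $\pi_k$ be an affine minorant of $\operatorname{dist}(\cdot,K_k)$ that is exact at $y_{k-1}$. It is $1$-Lipschitz and nonpositive on $K_k$, and $\pi_k(y_{k-1})=e_k$. Define
$$\rho_k=e_k+\sum_{j<k}4^{j+1-k}\ell_j>0,\qquad g_k=\frac{4^{1-k}}{2\rho_k}\pi_k,\qquad G_k=\max_{j\le k}g_j.$$
Let $f_k$ be given by (1) with all $\eta_j=8^{-N}$, and let $X^k$ be the curve of the method on $f_k$. Let $t_k$ be the first time at which $G_k(X^k_t)=4^{-k}$, and put $y_k=X^k_{t_k}$.

We claim that $f_k\in\mathcal F_R$, that $X^k=X^{k-1}$ on $[0,t_{k-1}]$ for $k\ge2$, and that $t_{k-1}<t_k\le T$. Suppose this holds for all earlier rounds. For $i<k$ and $t\in[t_{i-1},t_i]$,
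$$\pi_k(X_t^{k-1})\le e_k+\sum_{j=i}^{k-1}\ell_j\le4^{k-1-i}\rho_k.$$
Hence
$$g_k(X^{k-1}_t)\le\tfrac124^{-i}<4^{-i}-8^{-N}\le G_{k-1}(X^{k-1}_t)-8^{-N}.\tag{11}$$
In particular $G_k(x_0)=g_1(x_0)=\frac12$. Also, $f_k$ is nonnegative and vanishes on $K_k$, because the requests are nested. So $f_k\in\mathcal F_R$ and $f_k^*=0$.

For $k\ge2$, inequality (11) and Lemma 1 show that $f_k=f_{k-1}$ near $X^{k-1}([0,t_{k-1}])$. By locality the two curves agree on this interval. There $G_k\ge4^{1-k}$, so $t_k>t_{k-1}$. For $k=1$, we have $t_1>0$ because $G_1(x_0)=\frac12$. Finally, by time $T$ the curve $X^k$ visits a point where
$$G_k\le f_k+8^{-N}\le2\cdot8^{-N}\le4^{-k}.$$
Thus $t_k\le T$, and the claim follows.

Since $g_k(y_k)\le4^{-k}$, we have $e_k-\ell_k\le\pi_k(y_k)\le\rho_k/2$. Summing over $k$ and using $\sum_k\ell_k\le T$ gives
$$\sum_ke_k\le T+\tfrac12\Big(\sum_ke_k+\tfrac43T\Big),\qquad\text{so}\qquad\sum_ke_k\le\tfrac{10}3T.$$
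Now $\|z_1-z_0\|=e_1$, and $\|z_k-z_{k-1}\|\le e_k+\ell_{k-1}+e_{k-1}$ for $k\ge2$. The chaser therefore pays at most $\frac{23}3T\le8T$. ∎

## 5 Further Observations

Theorem 8 turns bounds for the chasing game into bounds for optimization. We record two examples.

**Fixed dimension.** Sellke [15] gave a $d$-competitive chasing strategy in every $d$-dimensional normed space. An offline player pays at most $R$ for nested requests, so $C_N=O(dR)$ for all $N$. Hence $\Lambda(\epsilon)=O(dR)$ in every norm, uniformly in $\epsilon$. The growth with $1/\epsilon$ in Theorems 2 and 3 is a high-dimensional phenomenon.

**Mismatched norms.** Let $\mathcal X$ be the unit $\ell_p$ ball with $x_0=0$, and measure length in $\ell_q$, where $1\le p\le q\le\infty$. For $2\le N\le d$, Martínez-Rubio and Guzmán [10, Proposition 1 and Theorem 2] show that $C_N$ has order $N^{1-1/p+(1/q-1/2)_+}$, up to factors polylogarithmic in $d$ and $N$. In the corresponding range of $\epsilon$, and up to the same factors, $\Lambda(\epsilon)$ has order
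$$\big(\log(1/\epsilon)\big)^{1-1/p+(1/q-1/2)_+}.$$

## 6 Discussion

Measuring progress against arc length gives continuous-time optimization a complexity theory that is unaffected by time dilation. In this theory, higher derivatives save at most a constant factor, and the difficulty of a domain is determined by a finite geometric game. The dynamics of [20], which share the rate $e^{-\beta_t}$, can now be told apart. The Frank–Wolfe dynamics are exactly optimal in the worst geometry. The Bregman Lagrangian exploits uniform convexity to travel less, but it needs a margin in the ideal scaling condition to do so.

Several questions remain. The lower bound in Theorem 8 is proved for deterministic methods, whereas those in Theorems 2 and 3 and Proposition 4 allow randomization. The method in Theorem 8 makes no attempt to economize on gradient evaluations, and we do not know whether the simultaneous optimality of Theorem 7 extends to every geometry. It would also be interesting to find the exact counterpart of $\Psi$ for the $\ell_p$ norms.

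## A Lower Bounds for Randomized Methods

### A.1 Hiding the next direction

Fix $T\ge0$, integers $m\ge0$ and $M\ge1$, numbers $\lambda,b\in(0,1)$, and $0<\eta\le(1-\lambda)/4$. Suppose that each nonempty word $c$ of at most $m+1$ letters from $\{1,\dots,M\}$ carries a linear functional $\phi_c$, with the following properties.

**(H1)** We have $\phi_c(x_0)\ge0$ for all $c$. For each word of length $m+1$, there is a point of $\mathcal X$ within distance $R$ of $x_0$ at which the functionals of all its nonempty prefixes equal $1$.

**(H2)** For each $1$-Lipschitz curve $X:[0,T]\to\mathcal X$ starting at $x_0$, and each possibly empty word $c$ of length at most $m$, at most $B$ letters $i$ satisfy $\max_t|\phi_{ci}(X_t)|>\eta$.

Draw $c_0,\dots,c_m$ independently and uniformly, and abbreviate $\phi_j=\phi_{c_0\cdots c_j}$. Define $f_0,\dots,f_m$ by (1), with
$$g_j=\lambda^j(1-\phi_j),\qquad\eta_j=\eta\lambda^j.$$
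By (H1) and Lemma 1, each $f_j$ belongs to $\mathcal F_R$ and has minimum value $0$.

**Lemma 9.** *Fix a deterministic local method, and let $X$ be its curve on $f_m$. Outside an event of probability at most $(m+1)B/M$, the following holds. If $X$ reaches accuracy $b\lambda^m$ within length $T$, then there are times $0=t_0\le\dots\le t_{m+1}\le T$ such that, for $0\le j\le m$,*
$$\begin{aligned}1-\phi_j(X_{t_j})&\ge1-\eta,\\ 1-\phi_j(X_{t_i})&\le\lambda^{i-j}+3\eta\qquad(j<i\le m),\\ 1-\phi_j(X_{t_{m+1}})&\le b\lambda^{m-j}+3\eta.\end{aligned}\tag{12}$$

*Proof.* Let $X^j$ be the curve on $f_j$, and let $X^{-1}\equiv x_0$. The curve $X^{j-1}$ depends only on $c_0,\dots,c_{j-1}$. By (H2) and a union bound, outside an event of the stated probability,
$$|\phi_j(X_t^{j-1})|\le\eta\qquad\text{for all }t\le T\text{ and }0\le j\le m.\tag{13}$$

Assume (13), and put $H_j=\max_{i\le j}(g_i-\eta_i)\le f_j$. Then $H_0(x_0)\ge1-2\eta\ge\lambda(1+2\eta)$. For $1\le j\le m$, let $t_j$ be the first $t\le T$ with
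$$H_{j-1}(X^{j-1}_t)\le\lambda^j(1+2\eta),\tag{14}$$
and let $t_j=T$ if there is none. Along $X^{j-1}([0,t_j])$ we have
$$g_j\le\lambda^j(1+\eta)<\lambda^j(1+2\eta)\le H_{j-1}.$$
Lemma 1 and locality give $X^j=X^{j-1}$ on $[0,t_j]$. On this interval $H_j>\lambda^{j+1}(1+2\eta)$, so $t_{j+1}\ge t_j$ for $j<m$. Consequently $X=X^{j-1}$ on $[0,t_j]$, and (13) gives the first line of (12).

Now suppose that $f_m(X_{t_{m+1}})\le b\lambda^m$ for some $t_{m+1}\le T$. Since $g_j-\eta_j\le f_m$, the third line holds. If $m\ge1$, then $f_m(X_t)>\lambda^m$ on $[0,t_m]$, so $t_m<t_{m+1}\le T$. Thus (14) holds at each of $t_1,\dots,t_m$, which gives the second line. ∎

In both applications below, $B$ does not depend on $M$. Suppose no $1$-Lipschitz curve on $[0,T]$ can satisfy (12). Then every deterministic method succeeds on the random objective $f_m$ with probability at most $(m+1)B/M$. Averaging shows that every randomized method has a fixed objective on which the same bound holds. Taking $M$ large proves that $T$ is insufficient. The argument only requires the method to be defined on the functions $f_j$.

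### A.2 Proof of Theorem 2(b) and Proposition 4

Work in $\ell_p$, with $x_0=0$ and coordinates $x_{j,i}$ for $0\le j\le m$ and $1\le i\le M$. Put
$$W=1+m(1-\lambda^p),\qquad v=RW^{-1/p},\qquad a_0=v,\qquad a_j=v(1-\lambda^p)^{1/p}\quad(j\ge1),$$
and define $\phi_{c_0\cdots c_j}(x)=x_{j,c_j}/a_j$. Since $\sum_ja_j^p=R^p$, (H1) holds. By Minkowski's inequality, the total variations of the coordinates of a $1$-Lipschitz curve on $[0,T]$ form a vector of $\ell_p$ norm at most $T$. So (H2) holds with $B=(T/(\eta\min_ja_j))^p$.

Suppose (12) holds. Define
$$\xi_{i,j}=a_j(1-\phi_j(X_{t_i})),\qquad u_{i,j}=\Big(\frac{a_j\lambda^{i-j}}v\Big)^{p-1}\quad(0\le j\le i\le m).$$
The geometric series gives $\sum_{j\le i}(a_j\lambda^{i-j})^p=v^p$. Hence $(u_{i,j})_{j\le i}$ is a unit vector in the dual norm, and $\sum_{j\le i}u_{i,j}a_j\lambda^{i-j}=v$. By Hölder's inequality,
$$T\ge\sum_{i=0}^m\|X_{t_{i+1}}-X_{t_i}\|_p\ge\sum_{j=0}^m\sum_{i=j}^mu_{i,j}(\xi_{i,j}-\xi_{i+1,j}).$$
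In the last sum, $\xi_{j,j}$ has the positive coefficient $u_{j,j}$. The coefficients of $\xi_{i,j}$ for $j<i\le m+1$ are negative and add up to $-u_{j,j}$. We may therefore substitute the bounds (12). Since $\sum_ja_ju_{j,j}=vW$, the result is
$$T\ge R\,\frac{m(1-\lambda)+1-b-4\eta W}{W^{1/p}}.\tag{15}$$
Every smaller $T$ is insufficient for accuracy $b\lambda^m$.

**Theorem 2(b).** Take $p=2$. If $\epsilon\ge1/2$, choose $m=0$ and $b=\epsilon$, and let $\eta\to0$. The right side of (15) tends to $R(1-\epsilon)$.

If $\epsilon<1/2$, put $s=\log(1/(2\epsilon))$, and choose $b=1/2$, $\lambda=e^{-s/m}$ and $\eta=(1-\lambda)/4$. As $m\to\infty$, the right side tends to
$$R\,\frac{s+1/2}{\sqrt{1+2s}}=\frac R2\sqrt{1+2s}.$$
In both cases $b\lambda^m=\epsilon$ and the limit is $R\Psi^{-1}(\epsilon)$. ∎

**Proposition 4.** Choose $m=N-1$, $\lambda=b=1/2$ and $\eta=1/16$. Since $W\le N$, the right side of (15) is at least $\frac R4N^{1-1/p}$.

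It remains to check smoothness. Each $f_k$ has the form $F(\phi_0(x),\dots,\phi_k(x))$, where $F$ is the convolution of the uniform density on a cube of side $\eta$ with a function whose gradient has $\ell_1$ norm at most $1$. Translating this density by $w$ changes it by at most $2\|w\|_1/\eta$ in $L^1$. Hence $\|\nabla F\|_1\le1$, and $\nabla F$ is $32$-Lipschitz from $\ell_1$ to $\ell_1$. Since $\min_ja_j\ge R/(2N)$,
$$\|\nabla f_k(x)-\nabla f_k(y)\|_*\le\min\Big\{\frac{4N}R,\ \frac{128N^3}{R^2}\|x-y\|\Big\}\le\frac{128N^3}{R^{1+\nu}}\|x-y\|^\nu.\qquad∎$$

### A.3 Proof of Theorem 3(b)

Let $\mathcal X$ be the set of probability vectors on the words of length $m+1$, and let $\phi_c(x)$ be the mass of the words that begin with $c$. Point masses verify (H1). For fixed $c$, the functionals $\phi_{ci}$ involve disjoint sets of coordinates, so $\sum_i\max_t\phi_{ci}(X_t)\le1+T$. Thus (H2) holds with $B=(1+T)/\eta$.

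Take $\lambda=b=\epsilon^{1/(m+1)}$ and $\eta=(1-\lambda)^2/4$. By (12), the mass $\phi_j$ increases by at least $1-\lambda-4\eta=\lambda(1-\lambda)$ between $t_j$ and $t_{j+1}$. The complementary mass decreases by the same amount. Hence
$$T\ge2(m+1)\lambda(1-\lambda),$$
and the right side tends to $2\log(1/\epsilon)$ as $m\to\infty$. ∎

## B Proof of Proposition 6

Let $e_1,\dots,e_{N+1}$ be the standard basis, write $x^{(j)}$ for coordinates, and translate so that $x_0=e_1$. Use $A=e^{\beta_t}$ as the time variable, and put $Q=AX$. With primes denoting derivatives in $A$, equation (3) gives $Q'=Z$ and
$$Q''=-\nabla f(Q/A),\qquad Q(1)=Q'(1)=e_1.\tag{16}$$
For $1\le k\le N$, let $g_k(x)=2^{-k-1}(x^{(k)}-x^{(k+1)})$, and let $G=\max\{0,g_1,\dots,g_N\}$.

**An explicit trajectory.** We first solve (16) for the piecewise linear function $G$. The solution resembles Newton's cradle: each coordinate passes its entire velocity to the next. Put $A_k=2^{k+1}-3$. For $1\le k\le N$ and $A=A_k+2^{k+1}s$ with $s\in[0,1]$, define
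$$Q^{(j)}=3\cdot2^{j-1}\ \ (j<k),\qquad Q^{(k)}=2^{k-1}+2^k(2s-s^2),\qquad Q^{(k+1)}=2^ks^2,$$
and let all later coordinates be zero. Then $Q'=(1-s)e_k+se_{k+1}$. These formulas define a $C^1$ curve on $[1,A_{N+1}]$ with the required initial data, and $Q''=-\nabla g_k$ on $(A_k,A_{k+1})$. Whenever the indices are in range,
$$g_{k-1}(Q)=\tfrac14-s(2-s),\qquad g_k(Q)=\tfrac14+s(1-s),\qquad g_{k+1}(Q)=\tfrac14s^2,$$
and every other $g_j(Q)$ is nonpositive. So $g_k$ is the unique largest piece for $0<s<1$, both at $Q$ and at $X=Q/A$.

On $[A_k,A_{k+1}]$, the coordinate $X^{(k+1)}$ rises from $0$ to $2^k/A_{k+1}>1/4$. Throughout $[1,A_{N+1}]$, we have $G(X)\ge1/(4A)>2^{-N-4}$.

**Smoothing.** Let $f^\eta$ be given by (1) with pieces $g_1,\dots,g_N$ and a common width $\eta$. It is nonnegative, $f^\eta(0)=0$ and $f^\eta(e_1)\le1/4$, so $f^\eta\in\mathcal F_1$. Let $Q_\eta$ solve (16) for $f^\eta$. The accelerations $Q_\eta''$ are uniformly bounded. Along some sequence $\eta\to0$, the curves therefore converge in $C^1([1,A_{N+1}])$ to a curve $\tilde Q$.

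We have $\nabla f^\eta=\nabla g_k$ wherever $g_k$ exceeds $0$ and all other pieces by more than $\eta$. Hence $\tilde Q''=-\nabla g_k$ on every open interval on which $g_k(\tilde Q)$ is positive and strictly largest.

Let $\bar A$ be the largest time up to which $(\tilde Q,\tilde Q')=(Q,Q')$, and suppose that $\bar A\in[A_k,A_{k+1})$ for some $k\le N$. If $\bar A>A_k$ or $k=1$, then $g_k$ is strictly largest at $\bar A$. Otherwise only $g_{k-1}$ ties with it, and the derivative of $(g_k-g_{k-1})(\tilde Q)$ at $\bar A$ is $2^{-k-1}+2^{-k}>0$. In either case $g_k(\tilde Q)$ is positive and strictly largest just after $\bar A$. The two curves then agree beyond $\bar A$, which is a contradiction. Thus $\tilde Q=Q$.

Since $f^\eta\ge G-\eta$, both strict inequalities for the explicit trajectory persist for a sufficiently small $\eta$ in the sequence. For that $\eta$, the solution travels more than $1/4$ on each of the $N$ intervals $[A_k,A_{k+1}]$, while its error stays above $2^{-N-4}$. ∎
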